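# A Short Proof of the Adam Convergence Bound behind Optimization Hyper-parameter Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization Hyper-parameter Laws (Xie et al., 2024) predict the training loss of a language model from its learning-rate schedule. Their main theoretical support is a non-convex convergence bound for a stochastic differential equation (SDE) model of Adam. The original proof uses two Lyapunov functions and differential equations for the mean and covariance of the momentum. We give a shorter proof that keeps only the classical energy. The gradient is bounded by the momentum through one application of the product rule, with no Hessian and no derivative of the preconditioner. The same argument removes the bounded-gradient assumption and lowers the gradient-to-momentum constant from order $\epsilon^{-3}$ to order $\epsilon^{-1/2}$. We also restore a dimension factor without which the printed bound is false.

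## 1 Introduction

The learning-rate (LR) schedule of a large language model has to be chosen before training starts, so guarantees that hold for general schedules are valuable. Xie et al. (2024) obtain such guarantees from SDE models and use them to design the features of their loss predictor, Opt-Laws. We take their Theorem 2, the Adam Convergence Bound, as their main theorem. It concerns the optimizer family used in their experiments, and it bounds the averaged squared momentum and gradient in terms of $\int\eta$ and $\int\eta^2$.

The momentum half of that theorem follows from a classical energy estimate. Most of the original proof is spent elsewhere. It first solves moment equations to show that the dynamics are bounded. It then applies Itô's formula to a second Lyapunov function of all three state variables, and absorbs the resulting terms with two tuned Young inequalities.

We show that the gradient half needs almost none of Adam's structure. The momentum relaxes toward the gradient, and the gradient moves at a speed bounded by a multiple of the momentum. Hence the gradient cannot stay large while the momentum stays small. Differentiating their ordinary inner product makes this quantitative. Our contributions are:

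- We prove the Adam Convergence Bound with a single Lyapunov function (Theorem 1). A three-line comparison, Lemma 2, replaces the second one.
- From the same two lemmas we derive a bound that needs neither bounded gradients nor a square-integrable schedule (Theorem 2).
- We show that the printed statement requires two corrections: the condition $c_2<4c_1$, and a trace in place of the top eigenvalue in the noise term.

**Roadmap.** Sec. 2 describes earlier work. Sec. 3 states the results and compares the proofs. Appendix A contains all proofs, and Appendix B justifies the two corrections.

## 2 Related Work

### 2.1 Energy Estimates for Adam

The sum of the objective and a preconditioned kinetic energy was used for Adam's ordinary differential equation by Belotto da Silva and Gazeau (2020) and Barakat and Bianchi (2021). The threshold $c_2\le 4c_1$ comes from these works. Xie et al. (2024) apply this energy to the SDE, and our Lemma 1 is their estimate, proved again with the noise term corrected. Nyström (2026) uses a related energy to study invariant laws, and Huffman and Cohen (2026) use one for mean-field dynamics.

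### 2.2 Gradient Control via Cross Terms

Perturbing an energy by the inner product of gradient and velocity goes back to Haraux and Jendoubi (1998); see also Bégout et al. (2015). Barakat and Bianchi (2021) use a small multiple of this term to obtain a strict Lyapunov function for Adam on compact sets. Gess and Kassing (2023) use it for momentum SGD under a Polyak–Łojasiewicz condition. They also dominate it by the energy, as we do for Theorem 2. Another approach tracks the squared difference between momentum and gradient (Guo et al., 2021; Nyström, 2026), at the price of a smallness condition involving the smoothness constant.

The cross term is therefore not new. Our observation is that, used alone and without the preconditioner that Xie et al. attach to it, it already yields their gradient bound. We know of no earlier proof of their theorem other than the original one.

## 3 SDE Analysis of Adam

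### 3.1 The Adam SDE and Assumptions

Let $f:\mathbb R^N\to\mathbb R$ be the objective and $\Sigma=\sigma\sigma^\top$ the covariance of the gradient noise. Write
$$
g_t=\nabla f(X_t),\qquad P_t=\operatorname{Diag}(v_t+\epsilon)^{-1/2}.
$$
The model of Xie et al. (2024) is
$$
\begin{aligned}
dX_t&=-\eta(t)P_tm_t\,dt,\\
dm_t&=c_1\eta(t)(g_t-m_t)\,dt+c_1'\eta(t)\sigma(X_t)\,dW_t,\\
dv_t&=c_2\eta(t)\big(\operatorname{diag}\Sigma(X_t)-v_t\big)\,dt.
\end{aligned}
\tag{Adam-SDE}
$$
Here $c_1,c_1',c_2,\epsilon>0$, and the schedule $\eta\ge0$ is deterministic and locally square integrable. We consider any continuous adapted solution with deterministic initial values $X_0$, $m_0$ and $v_0\ge0$. Throughout, $c_2<4c_1$.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz with $L>0$, and $f_{\min}=\inf f>-\infty$.

**Assumption 2 (Bounded Covariance).** For every $x$, $\lambda_{\max}(\Sigma(x))\le\bar\sigma$.

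**Assumption 3 (Bounded Gradient and Decaying Schedule).** The function $f$ is $\ell$-Lipschitz, and $\Gamma=\int_0^\infty\eta^2\,ds<\infty$.

These correspond to Assumptions 1, 4 and 3 of Xie et al. Their further condition $\int_0^\infty\eta\,ds=\infty$ serves only to make the averaged bounds tend to zero.

For a process $y$, set
$$
\tau_t=\int_0^t\eta(s)\,ds,\qquad I_t(y)=\mathbb E\int_0^t\eta(s)\|y_s\|^2\,ds .
$$
The average $\mathbb E\big[\overline{\|y_t\|^2}\big]$ of Xie et al. equals $I_t(y)/\tau_t$, and we state all bounds before dividing by $\tau_t$. We also abbreviate
$$
\Delta=f(X_0)-f_{\min},\qquad \kappa=1-\frac{c_2}{4c_1},\qquad \lambda=\frac{L}{c_1\sqrt\epsilon},\qquad \bar S=\sup_x\operatorname{Tr}\Sigma(x)\le N\bar\sigma .
$$

### 3.2 Convergence Guarantee

Call a number $V$ *admissible* if $\sup_t\|v_t\|_\infty\le V$ almost surely. Call $M>0$ *admissible* if $\sup_t\mathbb E\|m_t\|^2\le M^2N$. Given $V$, write $\nu=\sqrt{V+\epsilon}$.

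**Proposition 1 (Moving-Average Bounds).** Under Assumption 2, $v_t\ge0$, and $V_0=\max\{\|v_0\|_\infty,\bar\sigma\}$ is admissible. If Assumption 3 also holds, then $M_0=\max\{\|m_0\|_\infty,\ell\}+c_1'\sqrt{\bar\sigma\Gamma}$ is admissible.

The next statement combines Theorem 2 of Xie et al. with their Proposition 4, which asserts the existence of the constants $M$ and $V$.

**Theorem 1 (Adam Convergence Bound).** Under Assumptions 1–3, there are admissible $M$ and $V$, independent of $N$, such that for all $t\ge 0$,
$$
I_t(m)\le\frac{\nu}{\kappa}B_t,\qquad
B_t=\Delta+\frac{\langle m_0,P_0m_0\rangle}{2c_1}+\frac{(c_1')^2\bar S}{2c_1\sqrt\epsilon}\int_0^t\eta^2\,ds,
\tag{1}
$$
and
$$
I_t(g)\le 2\nu A+K\,I_t(m),
\tag{2}
$$
where
$$
A=\Delta-\frac{\langle g_0,P_0m_0\rangle}{c_1}+\frac{\ell M\sqrt N}{c_1\sqrt\epsilon},\qquad
K=\frac{2L\nu}{c_1\epsilon}+\Big(1+\frac{\bar\sigma^2}{\epsilon^2}\Big)\frac{c_2^2\nu^2}{2c_1^2\epsilon}.
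$$

After division by $\tau_t$, Eqn. (2) is exactly the original gradient bound. Eqn. (1) is the original momentum bound with $\bar S$ in place of $\bar\sigma$. If $\bar\sigma$ is read as a bound on the trace, the printed inequality follows verbatim. If it bounds only the top eigenvalue, the printed inequality is false (Appendix B).

### 3.3 From Momentum to Gradient

The proof rests on two lemmas. The first concerns the energy
$$
\mathcal E_t=f(X_t)-f_{\min}+\frac{1}{2c_1}\langle m_t,P_tm_t\rangle\ \ge 0.
$$

**Lemma 1 (Energy Dissipation).** Under Assumptions 1 and 2, for every admissible $V$,
$$
\mathbb E\,\mathcal E_t+\frac{\kappa}{\nu}I_t(m)\le B_t .
$$

**Lemma 2 (Gradient–Momentum Comparison).** Under Assumptions 1 and 2,
$$
I_t(g)\le(1+2\lambda)\,I_t(m)+\frac{2}{c_1}\Big(\mathbb E\langle g_t,m_t\rangle-\langle g_0,m_0\rangle\Big).
$$

Lemma 1 gives Eqn. (1), and Lemma 2 gives Eqn. (2) after a comparison of constants. Assumption 3 is used only to bound the boundary term in Lemma 2. The energy can bound that term instead, which leads to the following result.

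**Theorem 2 (Convergence without Bounded Gradients).** Under Assumptions 1 and 2 alone, for every admissible $V$, Eqn. (1) holds and
$$
I_t(g)\le\Big(1+\frac{2L}{c_1\sqrt\epsilon}\Big)\frac{\nu}{\kappa}B_t-\frac{2}{c_1}\langle g_0,m_0\rangle .
$$

Xie et al. assign no values to $M$ and $V$. Our proof of Theorem 1 takes $M=3M_0$ and $V=\max\{V_0,\,2c_1^2\epsilon/c_2^2\}$. It works for every admissible pair when $m_0=0$ and $c_2\bar\sigma\ge\sqrt2\,c_1\epsilon$, that is, for the standard initialization and small $\epsilon$. The following supplement shows that no choice of constants is lost in the other cases either. Neither theorem depends on it.

**Proposition 2 (Arbitrary Constants).** Under Assumptions 1–3, Eqns. (1) and (2) hold for every admissible pair $(M,V)$.

**Discussion.** The two proofs of Theorem 1 compare as follows.

| Step | Xie et al. (2024) | This paper |
|---|---|---|
| Boundedness | Mean and covariance equations, their solutions, and two uses of L'Hôpital's rule | Convex combinations and the Itô isometry |
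| Momentum | Energy estimate | The same estimate |
| Gradient | Second Lyapunov function, Hessian of $f$, derivative of $P_t$, and two tuned Young inequalities | Product rule for $\langle g,m\rangle$, and $\lVert g-m\rVert^2\ge0$ |
| Coefficient of $I_t(m)$ as $\epsilon\to0$ | $K$, of order $\epsilon^{-3}$ | $1+2\lambda$, of order $\epsilon^{-1/2}$ |

Lemma 2 uses nothing about the preconditioner except $\|P_t\|_{\rm op}\le\epsilon^{-1/2}$. Since no Hessian appears, the proof also covers every $L$-smooth objective directly, including those that are not twice differentiable.

## 4 Conclusion

The Adam Convergence Bound follows from the classical energy estimate and one product rule. The schedule enters through $\int\eta$ and $\int\eta^2$, as Xie et al. found, and this remains true without bounded gradients. The corrected noise term is at most linear in $N$, which agrees with the form $N/\int\eta$ used in Opt-Laws.

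## Appendix A. Theory Supplement

Secs. A.1–A.5 form the complete proof of Theorem 1. We use only Itô's formula, the Itô isometry, and the inequalities of Doob and Grönwall.

### A.1 Proof of Proposition 1

For $c>0$, let $w_c(s)=c\,\eta(s)e^{-c(\tau_t-\tau_s)}$, so that $e^{-c\tau_t}+\int_0^tw_c\,ds=1$. Variation of constants gives
$$
\begin{aligned}
v_t&=e^{-c_2\tau_t}v_0+\int_0^tw_{c_2}(s)\operatorname{diag}\Sigma(X_s)\,ds,\\
m_t&=e^{-c_1\tau_t}m_0+\int_0^tw_{c_1}(s)g_s\,ds+c_1'\int_0^te^{-c_1(\tau_t-\tau_s)}\eta(s)\sigma(X_s)\,dW_s .
\end{aligned}
$$
Each coordinate of $v_t$ is thus a convex combination of numbers in $[0,V_0]$.

Under Assumption 3, the first two terms of $m_t$ form a convex combination of vectors of norm at most $\max\{\|m_0\|,\ell\}$. The last term has second moment at most $(c_1')^2N\bar\sigma\Gamma$. Hence $(\mathbb E\|m_t\|^2)^{1/2}\le M_0\sqrt N$. ∎

### A.2 Path Regularity and Integrability

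Let Assumptions 1 and 2 hold, and let $V$ be admissible. The diagonal entries of $P_t$ lie in $[1/\nu,\,1/\sqrt\epsilon]$. The paths of $X$ and $v$ are absolutely continuous, and hence so are those of $g$ and $P$. For almost every time,
$$
\|\dot g\|\le L\|\dot X\|\le c_1\lambda\,\eta\|m\|,
\tag{3}
$$
and
$$
\dot P=\eta RP,\qquad R\ \text{diagonal},\qquad R_{ii}=\frac{c_2}{2}\cdot\frac{v_i-\Sigma_{ii}(X)}{v_i+\epsilon}\le\frac{c_2}{2}.
\tag{4}
$$

Let $U=1+\|X\|+\|m\|$. The drift of $(X,m)$ has norm at most $C\eta U$ for a constant $C$, and $\sigma$ is bounded. The inequalities of Grönwall and Doob therefore give $\mathbb E\sup_{s\le t}U_s^2<\infty$. Since $\nabla f$ grows at most linearly and $f$ at most quadratically, all expectations below are finite and all stochastic integrals have mean zero.

### A.3 Proof of Lemma 1

The ordinary chain rule gives $df(X)=-\eta\langle g,Pm\rangle\,dt$. By Itô's formula and Eqn. (4),
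$$
d\,\frac{\langle m,Pm\rangle}{2c_1}
=\Big(\eta\langle g-m,Pm\rangle+\frac{\eta}{2c_1}\langle m,RPm\rangle+\frac{(c_1')^2\eta^2}{2c_1}\operatorname{Tr}(P\Sigma)\Big)dt+\frac{c_1'\eta}{c_1}\langle Pm,\sigma\,dW\rangle .
$$
In the sum, the terms $\eta\langle g,Pm\rangle$ cancel. Since $R_{ii}\le c_2/2$, the drift of $\mathcal E$ is at most
$$
-\kappa\eta\langle m,Pm\rangle+\frac{(c_1')^2\bar S}{2c_1\sqrt\epsilon}\,\eta^2 .
$$
Use $\langle m,Pm\rangle\ge\|m\|^2/\nu$, integrate, and take expectations. ∎

### A.4 Proof of Lemma 2

Since $g$ is absolutely continuous, the product rule has no covariation term:
$$
\mathbb E\langle g_t,m_t\rangle-\langle g_0,m_0\rangle=\mathbb E\int_0^t\Big(c_1\eta\langle g,g-m\rangle+\langle\dot g,m\rangle\Big)ds .
$$
We have $2\langle g,g-m\rangle\ge\|g\|^2-\|m\|^2$, because the difference is $\|g-m\|^2$. By Eqn. (3), $\langle\dot g,m\rangle\ge-c_1\lambda\eta\|m\|^2$. The right-hand side is therefore at least $\frac{c_1}{2}\big(I_t(g)-(1+2\lambda)I_t(m)\big)$. ∎

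### A.5 Proof of Theorem 1

Take $M=3M_0$ and $V=\max\{V_0,\,2c_1^2\epsilon/c_2^2\}$, which are admissible by Proposition 1. Eqn. (1) follows from Lemma 1 and $\mathcal E_t\ge0$.

For Eqn. (2), we compare constants with Lemma 2, using $\nu\ge\sqrt\epsilon$. The first summand of $K$ is at least $2\lambda$, and the second is at least $1$ by the choice of $V$.

Next, put $b=\ell M_0\sqrt N/c_1$. By Cauchy–Schwarz, $|\mathbb E\langle g_s,m_s\rangle|\le c_1b$ for all $s\ge0$, and $|\langle g_0,P_0m_0\rangle|\le c_1b/\sqrt\epsilon$. So the boundary term in Lemma 2 is at most $4b$, while $2\nu A\ge2\nu(3b-b)/\sqrt\epsilon\ge4b$. ∎

If $m_0=0$, the boundary term is at most $2\ell M\sqrt N/c_1\le2\nu A$ for every admissible $M$. If $c_2\bar\sigma\ge\sqrt2\,c_1\epsilon$, the second summand of $K$ is at least $1$ for every admissible $V$. This verifies the remark preceding Proposition 2.

### A.6 Proof of Theorem 2

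Eqn. (1) again follows from Lemma 1. Smoothness gives
$$
f_{\min}\le f(X-g/L)\le f(X)-\frac{\|g\|^2}{2L}.
$$
Together with $\nu/L\ge1/(c_1\lambda)$, this yields
$$
\nu\mathcal E\ge\frac{1}{2c_1}\Big(\frac{\|g\|^2}{\lambda}+\|m\|^2\Big)\ge\frac{\langle g,m\rangle}{c_1\sqrt\lambda}.
$$
Since $2\sqrt\lambda\le(1+2\lambda)/\kappa$, Lemma 2 implies
$$
I_t(g)+\frac{2}{c_1}\langle g_0,m_0\rangle\le(1+2\lambda)\Big(I_t(m)+\frac\nu\kappa\,\mathbb E\,\mathcal E_t\Big).
$$
By Lemma 1, the last bracket is at most $\nu B_t/\kappa$. ∎

### A.7 Proof of Proposition 2

Lemma 1 gives Eqn. (1) for every admissible $V$. For Eqn. (2), we apply the product rule of Sec. A.4 to $y=Pg$. This step borrows the preconditioned cross term of Xie et al. Since $\eta\langle Pg,m\rangle\,dt=-df(X)$,
$$
\mathbb E\int_0^t\eta\langle Pg,g\rangle\,ds
=\Big[f(X_0)-\mathbb Ef(X_t)+\frac{\mathbb E\langle y_t,m_t\rangle-\langle y_0,m_0\rangle}{c_1}\Big]-\frac1{c_1}\mathbb E\int_0^t\langle\dot y,m\rangle\,ds .
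$$
The left-hand side is at least $I_t(g)/\nu$, and the bracket is at most $A$.

By Eqn. (4), $|R_{ii}|\le\rho:=\frac{c_2}{2}\sqrt{1+\bar\sigma^2/\epsilon^2}$. With Eqn. (3), this gives $\|\dot y\|\le\eta\big(L\|m\|/\epsilon+\rho\|g\|/\sqrt\epsilon\big)$. Young's inequality then yields
$$
\frac{|\langle\dot y,m\rangle|}{c_1}
\le\frac{\eta\|g\|^2}{2\nu}+\Big(\frac{L}{c_1\epsilon}+\frac{\nu\rho^2}{2c_1^2\epsilon}\Big)\eta\|m\|^2
\le\frac{\eta}{2\nu}\big(\|g\|^2+K\|m\|^2\big).
$$
Thus $I_t(g)/\nu\le A+\big(I_t(g)+KI_t(m)\big)/(2\nu)$, which rearranges to Eqn. (2). ∎

## Appendix B. Corrections and Scope of Validity

**The dimension factor.** Take $f\equiv0$, $\sigma\equiv I_N$, $m_0=v_0=0$ and $\eta(s)=1/(1+s)$. All hypotheses of the original theorem hold with $L=\ell=\bar\sigma=1$. Each coordinate of $m$ solves
$$
dm_i=-c_1\eta\,m_i\,dt+c_1'\eta\,dW_i .
$$
Hence $I_t(m)=Nq(t)$ for $t>0$, where $q(t)>0$ does not depend on $N$. With $\bar\sigma$ in place of $\bar S$, the right-hand side of Eqn. (1) does not depend on $N$, so that version fails for large $N$. The original proof loses this factor when it bounds $\operatorname{Tr}(P\Sigma)$ by $\bar\sigma/\sqrt\epsilon$.

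**The condition $c_2<4c_1$.** The original statement leaves this condition implicit. Its momentum bound is undefined when $c_2=4c_1$. When $c_2>4c_1$, its right-hand side is negative in the example above.

**Scope.** Like the original theorem, our results concern solutions of (Adam-SDE) and make no claim about discrete Adam. The SGD bound and the escape estimates of Xie et al. are separate results, which we neither use nor reprove.
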